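# Minimax Rates of Pre-training for Deep Nonparametric Regression under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Duan, Jiao, Kang, Lu and Yang proved that deep ReLU regression with a pre-trained density ratio matches the estimator that knows the ratio, once enough unlabeled data are available. Their theorem requires a regression function that is smooth everywhere and a smooth ratio bounded away from zero. We relax these conditions and determine the minimax rate of the two-stage problem. Let the regression function be $\beta$-Hölder on the target and only $\gamma$-Hölder globally. Suppose that we have $n$ labeled source points and $m$ unlabeled target points, and that the ratio is bounded by $\Lambda$. With $N=n/\Lambda$ and $d/\beta+d/\gamma>2$, the rate is
$$N^{-\frac{2\beta}{d+2\beta}}+\min\Big\{N^{-\frac{2\gamma}{d+2\gamma}},\ (mN)^{-\frac{2}{2+d/\beta+d/\gamma}}\Big\}.$$
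We also find the rates for the remaining smoothness range and for unbounded ratios. If the ratio is $\alpha$-Hölder, the source density is bounded above and below, and $m\ge n$, the second term becomes $(mn)^{-(\alpha+2\gamma)/(\alpha+2\gamma+d+d\gamma/\beta)}$, even for $\gamma=0$. ReLU networks attain all these rates, with no logarithmic loss except on a few critical lines. This gives necessary and sufficient sizes for the pre-training sample.

**Keywords:** Nonparametric regression, covariate shift, unlabeled data, minimax rate, deep learning.

## 1 Introduction

Under covariate shift, training and test data share a regression function but have different covariate distributions. The classical correction weights each training point by the target-to-source density ratio $\varrho$ (Shimodaira, 2000). Cortes et al. (2010) and Ma et al. (2023) analyze this correction when $\varrho$ is known. In practice, information about the target has to be extracted from unlabeled data.

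For deep neural networks, this two-stage problem was studied by Duan et al. They estimate $\varrho$ by logistic regression on $m$ unlabeled points, and then run reweighted least squares on $n$ labeled points. Suppose that the regression function $f_0$ is $\beta$-Hölder, $0<\lambda\le\varrho\le\Lambda$, and $\log\varrho$ is $\alpha$-Hölder. Their main result, Theorem 26, bounds the target risk, up to logarithms, by
$$(\Lambda/n)^{\frac{2\beta}{d+2\beta}}+\big(\Lambda^{\frac{2\alpha}{d+2\alpha}}\lambda^{-1}\vee\lambda^{-\frac{d+4\alpha}{d+2\alpha}}\big)\,m^{-\frac{2\alpha}{d+2\alpha}}.\tag{1}$$
The first term is their rate for a known ratio. They give no lower bound for the two-stage problem, and they leave the optimal dependence on $\Lambda$ and $\lambda$ open.

Under these hypotheses, the second term of (1) is unnecessary. For bounded responses, this already follows by applying the estimator of Amortila et al. (2024) to a net of the Hölder ball. However, the known-ratio estimator needs $f_0$ to be smooth only *on the target*, because it ignores all other source points. Neither (1) nor the source-only bound retains this advantage. We determine how much of it can be recovered from $m$ unlabeled points.

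### 1.1 Contributions

We assume that $f_0$ is $\gamma$-Hölder on the cube and agrees with a $\beta$-Hölder function almost everywhere under the target, where $\gamma\le\beta$. The model of Duan et al. is contained in the case $\gamma=\beta$.

(i) With no smoothness or positivity condition on $\varrho$, we determine the minimax rate jointly in $n$, $m$ and the size of the shift. The result covers every $0<\gamma\le\beta$ and every $m\ge0$, for ratios that are bounded or have a finite moment of any order above one (Theorem 5).

(ii) We determine what smoothness of $\varrho$ adds when $m\ge n$ and the source density is bounded above and below. The two smoothness indices combine as $\alpha+2\gamma$, and either one alone gives consistency (Theorem 11).

(iii) We obtain the exact orders of $m$ at which pre-training starts to help and at which it matches the known-ratio rate (Corollary 6 and Remark 12).

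### 1.2 Main Results

Table 1 compares the rates. Throughout, $b=d/\beta$ and, for $\gamma>0$, $c=d/\gamma$.

Table 1: Target risk for $\varrho\le\Lambda$, with $N=n/\Lambda$. The last three rows have matching lower bounds.

| Result | Setting | Rate |
|---|---|---|
| Duan et al., Theorem 26 | $\gamma=\beta$, $\varrho\ge\lambda$, smooth $\log\varrho$ | (1), up to logarithms |
| Amortila et al. (2024) | no target data, bounded responses | $N^{-\frac2{2+c}}$ |
| Corollary 6 | $b+c>2$ | $N^{-\frac2{2+b}}+\min\{N^{-\frac2{2+c}},(mN)^{-\frac2{2+b+c}}\}$ |
| Corollary 6 | $b+c<2$ | $N^{-\frac2{2+b}}+\min\{N^{-\frac2{2+c}},N^{-1}(N/m)^{\frac c{2+c-b}}\}$ |
| Theorem 11 | $\alpha$-Hölder $\varrho$, regular source, $m\ge n$, fixed $\Lambda$ | $n^{-\frac2{2+b}}+(mn)^{-\frac{\alpha+2\gamma}{\alpha+2\gamma+d+b\gamma}}$ |

### 1.3 Preliminaries and Notations

**Notations** Let $\mathcal X=[0,1]^d$, with distances and diameters taken in the maximum norm. We write $P$ and $Q$ for the source and target covariate distributions. Constants in $\lesssim$ and $\asymp$ depend only on $d$, the smoothness indices, the noise level $\sigma$ and the moment index $p$. Under Assumption 5 they may also depend on $\Lambda$.

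**Definition 1 (Hölder norm)** *Let $s=k+\rho$ with $k\in\{0,1,\dots\}$ and $\rho\in(0,1]$. Then $\|u\|_{\mathcal H^s}$ is the largest supremum norm of a partial derivative of $u$ of order at most $k$, plus the largest $\rho$-Hölder constant of a derivative of order $k$. For measurable $u$, put $\|u\|_{\mathcal H^0}=\sup|u|$.*

**Definition 2 (ReLU classes)** *For $s>0$ and $0<t\le1$, fix a finite set $\mathcal F^s_t$ of ReLU networks of depth $\lesssim\log(e/t)$ with the following properties: $\log|\mathcal F_t^s|\lesssim t^{-d/s}$, and every $u$ with $\|u\|_{\mathcal H^s}\le1$ is within uniform distance $t$ of $\mathcal F^s_t$.*

Such sets exist. The unit Hölder ball has a $t/2$-net with log-cardinality $\lesssim t^{-d/s}$ (Kolmogorov and Tikhomirov, 1961). Each of its elements is within $t/2$ of a ReLU network of depth $\lesssim\log(e/t)$ with $\lesssim t^{-d/s}\log(e/t)$ nonzero parameters (Schmidt-Hieber, 2020, Theorem 5).

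### 1.4 Organization

Section 2 discusses related work, Section 3 defines the estimators, and Section 4 states their rates. Section 5 concludes. Appendix A contains auxiliary lemmas, Appendices B and C prove the upper bounds, and Appendix D proves the lower bounds.

## 2 Related Topics

### 2.1 Regression under Covariate Shift

Pathak et al. (2022) and Zamolodtchikov (2026) give minimax rates for globally Hölder functions in terms of labeled sample sizes. For networks, Feng et al. (2024), Xu et al. (2025), Kengne and Mossa Ockegna (2026) and Xu et al. (2026) treat quantile loss, unbounded ratios, dependent data and multiple sources, respectively. Yamamoto and Wainwright (2026) put unlabeled target points directly into the training objective. We know of no earlier regression result with matching bounds in the labeled and unlabeled sample sizes under target-only smoothness.

### 2.2 Domain Adaptation and Matching

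The closest model is that of Ben-David and Urner (2012). They study noiseless classification with a class that is realizable only on the target. They discard source points in boxes that contain no target point, and they prove a lower bound based on the rarity of collisions between the two samples. We use both ideas. Our upper bounds also apply when most of the boxes charged by $Q$ contain no target point.

Gao and Han (2020) discard poorly matched pairs to estimate a treatment effect from two labeled samples of equal size. An exponent of the form $1/(2+b+c)$ appears in their rate, which holds up to logarithms for smoothness at most one. Product-form biases and mixture lower bounds are also central in Kennedy et al. (2024).

### 2.3 Estimation by Pairwise Comparison

Our fitting step is a variant of disagreement-based regression (Amortila et al., 2024), which compares two candidates only where they differ substantially. We restrict each comparison further to matched points, and we combine all accuracy scales in one network.

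## 3 Problem Formulation

We observe $n$ independent pairs $(X_i,Y_i)$ with $X_i\sim P$ and
$$Y_i=f_0(X_i)+\xi_i,$$
together with an independent sample $Z_1,\dots,Z_m$ from $Q$. The risk of $\widehat f$ is $\mathbb E\|\widehat f-f_0\|^2_{L^2(Q)}$. Our estimators use no unlabeled source data. Our lower bounds hold even when $P$ is known, so they also cover procedures that use such data.

### 3.1 Matching Rules

Fix a scale $t\in(0,1]$. A rule specifies a class $\mathcal F$ and assigns to every Borel set $E$ a *matched region* $M(E)\subseteq E$.

- **Rule U (unweighted).** Take $\mathcal F=\mathcal F_t^\gamma$ and $M(E)=E$.
- **Rule C (cubes).** Take $\mathcal F=\mathcal F_t^\beta$. Divide $\mathcal X$ into $\lceil(L/t)^{1/\gamma}\rceil^d$ congruent cubes, where $L=L(d,\beta,\gamma)\ge1$ is the constant in (7). The *blocks* of $E$ are its intersections with these cubes.
- **Rule V (equal volumes).** Take $\mathcal F=\mathcal F_t^\beta$ and an integer $K$. Order $E$ along a space-filling curve. Cut it into consecutive *blocks* of volume $1/K$, the last possibly smaller.

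Under Rules C and V, $M(E)$ is the union of the blocks that contain a target point.

For Rule V, fix a $1/d$-Hölder surjection $\phi:[0,1]\to\mathcal X$, such as the Hilbert curve. Order points by the Borel injection $x\mapsto\min\phi^{-1}(x)$. There are at most $K$ blocks, and they come from disjoint subintervals of $[0,1]$. Hence
$$\sum_B\operatorname{diam}(B)^d\lesssim1.\tag{2}$$

### 3.2 Single-scale Estimators

For $f,g\in\mathcal F$, let $E_{f,g}=\{|f-g|>8t\}$ and
$$S(f,g)=\sum_{i:\,X_i\in M(E_{f,g})}\operatorname{sign}\big(f(X_i)-g(X_i)\big)\Big(\frac{f(X_i)+g(X_i)}2-Y_i\Big).$$
The score is antisymmetric, and positive values favor $g$. Define
$$\widehat f_t\in\operatorname*{argmin}_{f\in\mathcal F}\ \max_{g\in\mathcal F}S(f,g),\qquad \varepsilon(t)=\mathbb E\,Q\big(|\widehat f_t-f_0|>9t\big).\tag{3}$$

### 3.3 Pre-training Multiscale Estimators

Let $T_a$ denote clipping to $[-a,a]$.

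**Algorithm 1** Multiscale regression with pre-trained matching.

**Input:** Both samples, and a rule for each scale $t_j=2^{-j}$, $1\le j\le J=\lceil\log_2n\rceil$.

1. **Pre-training.** At each scale, form the regions $M(E_{f,g})$ from the target sample.
2. **Regression.** Compute $\widehat f^{(j)}=\widehat f_{t_j}$ by (3), and set $\widehat f^{(0)}=0$.

**Output:** $\widehat f=\sum_{j=1}^JT_{27t_j}\big(\widehat f^{(j)}-\widehat f^{(j-1)}\big)$.

Clipping takes two ReLU units, so $\widehat f$ is a ReLU network of depth $\lesssim\log(en)$.

## 4 Convergence Rates Analysis

This section answers the following question.

> *What is the smallest target risk attainable from $n$ labeled and $m$ unlabeled points, and how large must $m$ be to replace knowledge of the density ratio?*

**Assumption 1 (Sub-Gaussian noise)** *The $\xi_i$ are i.i.d., independent of all covariates, and $\mathbb Ee^{s\xi_i}\le e^{\sigma^2s^2/2}$ for all real $s$.*

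**Assumption 2 (Densities)** *$P$ has a Lebesgue density, and $Q$ has a density $\varrho$ with respect to $P$.*

**Assumption 3 (Smoothness on the target)** *Let $\beta>0$ and $0\le\gamma\le\beta$. We have $\|f_0\|_{\mathcal H^\gamma}\le1$, and $f_0=g_0$ $Q$-almost everywhere for some $g_0$ with $\|g_0\|_{\mathcal H^\beta}\le1$.*

We impose one of two conditions on the shift.

**Assumption 4 (Density ratio with a finite moment)** *For some $p\in[1,\infty)$ with conjugate exponent $p'$, $\|\varrho\|^p_{L^{p'}(P)}\le\Gamma$.*

**Assumption 5 (Smooth density ratio)** *For some $\alpha\ge0$, $\|\varrho\|_{\mathcal H^\alpha}\le\Lambda$. The Lebesgue density of $P$ lies in $[1/\Lambda,\Lambda]$.*

**Remark 3** The unit radius in Assumption 3 is a normalization of the responses. Assumption 4 with $p=1$ says that $\varrho\le\Gamma=\Lambda$. With $p=2$ it says that $\mathbb E_P\varrho^2\le\Gamma=V^2$. These are the two cases of Duan et al. If $\varrho>0$, we may replace $f_0$ by $g_0$. Thus $\gamma<\beta$ matters when the source contains a population that is absent from the target.

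### 4.1 Density Ratios without Smoothness

Let $\gamma>0$ and $N=n/\Gamma\ge1$. Define
$$e_0(t)=(Nt^{2+b})^{-\frac1p},\qquad e_1(t)=(Nt^{2+c})^{-\frac1p},\qquad e_2(t)=(mNt^{2+b+c})^{-\frac1{p+1}}.$$
Negative powers of $m=0$ are read as $+\infty$.

**Lemma 4 (Single-scale bounds)** *Suppose Assumptions 1–4 hold. Rule U gives $\varepsilon(t)\lesssim e_1(t)$. Rule C gives*
$$\varepsilon(t)\lesssim e_0(t)+e_2(t)+(mt^b)^{-1}.$$

Put $R=N^{-\min\{2/(2+b),\,1/p\}}+\Delta$, where
$$\Delta=\begin{cases}0,&2+c\le2p,\\[3pt] \min\Big\{N^{-\frac2{2+c}},\,(mN)^{-\frac2{2+b+c}}\Big\},&2+c>2p,\ \ b+c\ge2p,\\[5pt] \min\Big\{N^{-\frac2{2+c}},\,N^{-\frac1p}(N/m^p)^{\frac{2+c-2p}{p(2+c-pb)}}\Big\},&2+c>2p>b+c.\end{cases}\tag{4}$$
Call the parameters *critical* if $2p=2+b$, or if $\gamma<\beta$ and $2p\in\{2+c,b+c\}$.

**Theorem 5 (Minimax rates of pre-training)** *Let $0<\gamma\le\beta$, $m\ge0$ and $N\ge1$.*

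*(i) Run Algorithm 1 with Rule U when $e_1(t_j)\le e_2(t_j)$, and with Rule C otherwise. Under Assumptions 1–4,*
$$\mathbb E\|\widehat f-f_0\|^2_{L^2(Q)}\lesssim R.$$
*For critical parameters, the bound has an extra factor $\log(eN)$.*

*(ii) Let $\Gamma\ge2$ and $\xi_i\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. Every estimator has risk $\gtrsim R$ for some $(P,Q,f_0)$ satisfying Assumptions 2–4, even if it is given $P$.*

#### 4.1.1 Bounded density ratio

Taking $p=1$ in (4) and comparing the terms gives the following result.

**Corollary 6 (Optimal pre-training sample size)** *Let $\varrho\le\Lambda$ with $\Lambda\ge2$, and let $0<\gamma<\beta$ and $b+c\ne2$. Under Gaussian noise, the minimax risk has the order shown in Table 1. As $N=n/\Lambda\to\infty$, it has the source-only order $N^{-2\gamma/(d+2\gamma)}$ if and only if $m\lesssim N^{b/(2+c)}$. It has the known-ratio order $N^{-2\beta/(d+2\beta)}$ if and only if*
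$$m\gtrsim N^\tau,\qquad \tau=\begin{cases}\dfrac c{2+b},&b+c>2,\\[8pt]1-\dfrac{b(2+c-b)}{c(2+b)},&b+c<2.\end{cases}$$

For example, let $d=8$, $\beta=4$ and $\gamma=1$. The risk stays at order $N^{-1/5}$ until $m\asymp N^{1/5}$. It has order $N^{-1/3}$ at $m=N$, and reaches $N^{-1/2}$ at $m\asymp N^2$.

**Remark 7** Under the hypotheses of (1), Theorem 5 applies with $\gamma=\beta$ and $p=1$, which is never critical. It gives $(\Lambda/n)^{2\beta/(d+2\beta)}$ for every $m$, and so improves on (1). For every $\gamma>0$, no dependence on $\lambda$ is needed, and $\Lambda$ enters only through $n/\Lambda$. At fixed $N$, a larger shift requires no additional target data.

**Remark 8** The upper bound uses only two facts about $g_0$: its $\mathcal H^\gamma$ norm is bounded, and its class has uniform $t$-nets of log-cardinality $\lesssim t^{-b}$. It therefore holds with $b=d_*/\beta$ for compositions of a fixed number of functions of at most $d_*\le d$ variables with bounded $\beta$-Hölder norms, where $\beta\ge1$. The constants then depend on the composition. For polynomially large $m$, the rate is $N^{-2\beta/(d_*+2\beta)}$, although $f_0$ need not be compositional off the target.

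#### 4.1.2 Unbounded density ratio

**Remark 9** For $p=2$ and $\gamma=\beta$, the rate is $(V^2/n)^{\min\{2\beta/(d+2\beta),\,1/2\}}$, up to a logarithm when $\beta=d/2$. This is polynomially faster than the rate $(V^2/n)^{2\beta/(d+4\beta)}$ in Corollary 21 of Duan et al., which uses the true ratio.

### 4.2 Smooth Density Ratios

We now allow $\gamma=0$, in which case $f_0$ is an arbitrary bounded function off the target.

**Lemma 10 (Single-scale bound for a smooth ratio)** *Suppose Assumptions 1–3 and 5 hold, and let $K\ge m\ge n$. For every $\eta\ge0$ with $\alpha+(1+\eta)\gamma\le d$, Rule V gives*
$$t^2\varepsilon(t)\lesssim\frac{Kt^{-b}}{mn}+t^{1-\eta}K^{-\frac{\alpha+(1+\eta)\gamma}d}.\tag{5}$$

**Theorem 11 (Minimax rates for a smooth ratio)** *Let $m\ge n$, $\alpha\ge0$, $0\le\gamma\le\beta$ and $\alpha+\gamma>0$. Under Assumptions 1–3 and 5, Algorithm 1 with Rule V and the choice of $K$ in (12) satisfies*
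$$\mathbb E\|\widehat f-f_0\|^2_{L^2(Q)}\lesssim n^{-\frac{2\beta}{d+2\beta}}+(mn)^{-\frac{\alpha+2\gamma}{\alpha+2\gamma+d+d\gamma/\beta}}.\tag{6}$$
*If the noise is Gaussian with $\sigma>0$ and $\Lambda\ge\Lambda_0(d,\alpha)$, every estimator has worst-case risk at least a constant multiple of the right-hand side.*

**Remark 12** Among sample sizes $m\ge n$, the known-ratio rate is attainable if and only if
$$m\gtrsim n^{\frac{d(2\beta-\alpha)}{(d+2\beta)(\alpha+2\gamma)}}.$$
With no regularity off the target, the exact cost of pre-training is $(mn)^{-\alpha/(\alpha+d)}$. The product $mn$ appears because the information is carried by close pairs of one labeled point and one target point.

## 5 Conclusion

Unlabeled target data improve the minimax rate when the regression function is smoother on the target than elsewhere. We have determined this improvement for bounded, unbounded and smooth density ratios.

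Some limitations remain. Theorem 5 has a logarithmic gap for critical parameters. Theorem 11 does not cover $m<n$ or irregular source densities. Our estimator differs from that of Duan et al., takes the smoothness and shift parameters as inputs, and involves an exhaustive search. Adaptive and computationally efficient versions are left open.

## Appendix A. Supplementary Lemmas

**Lemma 13** *Let $\|u\|_{\mathcal H^s}<\infty$ with $s\ge0$. For Lebesgue-almost every zero $z$ of $u$, we have $|u(x)|\le C_{d,s}\|u\|_{\mathcal H^s}\|x-z\|^s$ for all $x\in\mathcal X$.*

**Proof** The claim is immediate for $s\le1$. If $v$ is continuously differentiable, the set $\{v=0,\nabla v\ne0\}$ in the open cube is a $C^1$ hypersurface, and hence is Lebesgue-null. Apply this successively to $u$ and its derivatives. At almost every zero of $u$, all derivatives of order less than $s$ then vanish. Taylor's formula gives the bound. ∎

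Write $r=f_0-g_0$. Then $|r|\le2$, $\|r\|_{\mathcal H^\gamma}\lesssim1$, and $r=0$ $Q$-almost everywhere. Since $Q$ has a Lebesgue density,
$$|r(x)|\le L\|x-z\|^\gamma\quad\text{for $Q$-almost every $z$ and all $x$.}\tag{7}$$
Also, $\varrho(x)=0$ for $P$-almost every $x$ with $r(x)\ne0$. Under Assumption 5, apply Lemma 13 to $\varrho$ at such points $x$ and combine it with (7). For $\eta\ge0$, this gives
$$\varrho(z)|r(x)|^{1+\eta}\le C_\eta\|x-z\|^{\alpha+(1+\eta)\gamma}\quad\text{for $P\otimes P$-almost every $(x,z)$.}\tag{8}$$

**Lemma 14** *Let $B$ range over finitely many disjoint sets, and let $\chi_B$ indicate that $B$ contains a target point. For $x_B\ge0$ and $0\le y_B\le mQ(B)$,*
$$\mathbb Ee^{-\sum x_B\chi_B}\le\exp\Big(-\frac13\sum_B\frac{x_By_B}{1+x_B+y_B}\Big),\qquad \mathbb Ee^{\sum x_B\chi_B}\le\exp\Big(\sum_BmQ(B)(e^{x_B}-1)\Big).$$

**Proof** Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Thus, for nonnegative functions of distinct counts that are all increasing or all decreasing, the expectation of the product is at most the product of the expectations. Moreover, $1-e^{-y_B}\le\mathbb E\chi_B\le mQ(B)$. This gives the second bound and reduces the first to
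$$1-(1-e^{-x})(1-e^{-y})\le\exp\Big(-\frac{xy}{3(1+x+y)}\Big).$$
By symmetry, assume $x\le y$. If $x\le2$, the left side is at most $\exp(-xy/((1+x)(1+y)))$, which suffices. If $x>2$, it is at most $2e^{-x}\le e^{-x/3}$, which also suffices. ∎

**Lemma 15** *The output of Algorithm 1 satisfies*
$$\mathbb E\|\widehat f-f_0\|^2_{L^2(Q)}\le81n^{-2}+72^2\sum_{j=1}^Jt_j^2\varepsilon(t_j).$$

**Proof** Fix $x$, put $t_0=1$, and call $j$ good if $|\widehat f^{(j)}(x)-f_0(x)|\le9t_j$. The index $0$ is good. If $j-1$ and $j$ are good, the $j$th increment is not clipped. So if all indices are good, the error is at most $9t_J\le9/n$.

Otherwise, let $j$ be the first index that is not good. The first $j-1$ increments sum to $\widehat f^{(j-1)}(x)$. The error is therefore at most $18t_j+27\sum_{i\ge j}t_i\le72t_j$. Square and integrate. ∎

## Appendix B. Error Analysis for Single-scale Estimators

Under Rules C and V, choose $f^*\in\mathcal F$ with $\|f^*-g_0\|_\infty\le t$, and put $r_t=|r|\mathbf 1\{|r|>t\}$. Under Rule U, choose $f^*\in\mathcal F$ with $\|f^*-f_0\|_\infty\le t$, and put $r_t=0$. In all cases, $|f^*-f_0|\le2t+r_t$ everywhere, and $|f^*-f_0|\le t$ $Q$-almost everywhere. Writing $E_f=E_{f,f^*}$, we obtain
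$$\varepsilon(t)\le\mathbb E\,Q(E_{\widehat f_t}).$$
Set $\zeta=t/(1+\sigma^2)$.

**Lemma 16** *Let $\Psi_f\ge0$ be deterministic. If $\mathbb Ee^{-\zeta S(f,f^*)}\le e^{A-\Psi_f}$ for all $f\in\mathcal F$, then $\mathbb E\Psi_{\widehat f_t}\le2(A+\log|\mathcal F|)$.*

**Proof** Let $W=\max_f\{\Psi_f-\zeta S(f,f^*)\}$. By Jensen's inequality, $\mathbb EW\le A+\log|\mathcal F|$. Antisymmetry gives $\zeta\max_gS(f^*,g)\le W$. By (3), $\zeta S(\widehat f_t,f^*)\le W$ as well. Hence $\Psi_{\widehat f_t}\le W+\zeta S(\widehat f_t,f^*)\le2W$. ∎

We next bound the exponential moment. Each summand of $S(f,f^*)$ is at least
$$4t-|f^*-f_0|(X_i)\pm\xi_i\ \ge\ 2t-r_t(X_i)\pm\xi_i,$$
where the sign is determined by $X_i$. Since $\zeta\sigma^2/2\le t$, integrating out $\xi_i$ bounds the corresponding factor of $e^{-\zeta S}$ by $e^{-\zeta t+\zeta r_t(X_i)}$. For $0\le x\le1$ and $0\le y\le2$, we have $e^{-x+y}-1\le-x/2+4y$. The labeled pairs are i.i.d. given the target sample, so
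$$\mathbb Ee^{-\zeta S(f,f^*)}\le\mathbb E\exp\Big(-\frac{n\zeta t}2P(M(E_f))+4n\zeta\int_{M(E_f)}r_t\,dP\Big).\tag{9}$$

### B.1 Density Ratios without Smoothness

**Proof of Lemma 4** Fix $z>0$ and put $s=\Gamma z^{1-p}$. Then $Q(\varrho>s)\le z$. For $p=1$, this probability is zero. For $p>1$, it follows from Markov's inequality and $\int\varrho^{1/(p-1)}dQ\le\Gamma^{1/(p-1)}$.

Let $Q_s$ be the restriction of $Q$ to $\{\varrho\le s\}$, so that $P\ge Q_s/s$. Put
$$q_f=Q_s(E_f),\qquad\bar q=\mathbb Eq_{\widehat f_t},\qquad\nu=\frac{n\zeta t}{2s}\asymp Nt^2z^{p-1}.$$
Then $\varepsilon(t)\le z+\bar q$.

*Step 1. Rule U.* The right side of (9) is at most $e^{-\nu q_f}$. Lemma 16 gives $\bar q\lesssim t^{-c}/\nu\asymp e_1^pz^{1-p}$. Take $z=e_1(t)$.

*Step 2. Rule C.* We may assume $m\ge1$. By (7), almost surely $|r|\le t$ on every cube that contains a target point. The integral in (9) therefore vanishes.

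There are $K\asymp t^{-c}$ blocks, counting empty ones. Apply Lemma 14 with $x_B=\nu Q_s(B)$ and $y_B=mQ_s(B)$. The function $q\mapsto q^2/(1+(\nu+m)q)$ is convex, so Jensen's inequality over the blocks gives
$$\mathbb Ee^{-\zeta S(f,f^*)}\le e^{-\Psi(q_f)},\qquad\Psi(q)=\frac{\nu mq^2}{3(K+(\nu+m)q)}.$$
By Lemma 16 and convexity of $\Psi$, we have $\Psi(\bar q)\lesssim t^{-b}$. Solving this quadratic inequality gives
$$\bar q\lesssim\frac{t^{-b}}\nu+\frac{t^{-b}}m+\sqrt{\frac{t^{-b-c}}{\nu m}}\asymp e_0^pz^{1-p}+\frac1{mt^b}+\sqrt{e_2^{p+1}z^{1-p}}.$$
Take $z=e_0(t)+e_2(t)$. ∎

### B.2 Smooth Density Ratios

**Proof of Lemma 10** By Cauchy–Schwarz, the square of the right side of (9) is at most $I_1I_2$, where
$$I_1=\mathbb E\exp\Big(-n\zeta t\sum_BP(B)\chi_B\Big),\qquad I_2=\mathbb E\exp\Big(8n\zeta\sum_B\chi_B\int_Br_t\,dP\Big).$$
Since $K\ge m\ge n$, every block has $nP(B)\lesssim1$ and $mQ(B)\lesssim1$. Every block except possibly the last has $P(B)\asymp1/K$, and the last has $Q(B)\lesssim1/K$. Lemma 14 gives, for constants $c_1,C_1>0$,
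$$\log I_1\le-c_1\frac{mnt^2}KQ(E_f)+C_1.$$

Put $v=(\alpha+(1+\eta)\gamma)/d\le1$. When $\gamma=0$, it suffices to treat $\eta=0$, and otherwise $\eta\le d/\gamma$. The constant in (8) can thus be taken uniform in $\eta$. Using Lemma 14, then $r_t\le t^{-\eta}|r|^{1+\eta}$ and (8), we find
$$\log I_2\lesssim mnt\sum_B\int_B\!\int_B\varrho(z)r_t(x)\,dP(x)\,dP(z)\lesssim\frac{mn\,t^{1-\eta}}{K^2}\sum_B\operatorname{diam}(B)^{vd}.$$
By (2) and Hölder's inequality, the last sum is $\lesssim K^{1-v}$. Lemma 16 now yields
$$\frac{mnt^2}K\,\varepsilon(t)\lesssim t^{-b}+\frac{mn}Kt^{1-\eta}K^{-v},$$
which is (5). ∎

## Appendix C. Error Analysis for Pre-training Multiscale Estimators

**Proof of Theorem 5(i)** Define
$$F_0(t)=t^2\min\{1,e_0(t)\},\qquad F_1(t)=t^2\min\{1,e_1(t),e_2(t)\}.$$

*Step 1. Identification of the rate.* We claim that
$$R\asymp\sup_{0<t\le1}\max\{F_0(t),F_1(t)\}.\tag{10}$$
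The functions $t^2e_0$, $t^2e_1$ and $t^2e_2$ are multiples of powers of $t$, with respective exponents
$$\frac{2p-2-b}p,\qquad\frac{2p-2-c}p,\qquad\frac{2p-b-c}{p+1}.$$
Hence $\sup F_0=N^{-\min\{2/(2+b),1/p\}}$. For $F_1$, there are three cases.

- If $2+c\le2p$, then $F_1\le N^{-1/p}\le\sup F_0$.
- If $2+c>2p$ and $b+c\ge2p$, both $t^2e_1$ and $t^2e_2$ are nonincreasing. The supremum is the smaller of their crossing values with $t^2$, which is $\Delta$.
- If $2+c>2p>b+c$, then $t^2e_1$ decreases, while $t^2$ and $t^2e_2$ increase. The crossings with $t^2e_1$ occur at $t^{2+c}=1/N$ and $t^{2+c-pb}=m^p/N$. Here $2+c-pb>0$, because $b<2$. The supremum over all $t>0$ is the smaller crossing value, which is $\Delta$. If it is attained at $t>1$, it is at most $N^{-1/p}$ and does not affect (10).

*Step 2. Summation over scales.* We have $e_2^{p+1}=e_1^p/(mt^b)$. Whenever Rule C is selected, $e_2<e_1$, and therefore $(mt^b)^{-1}<e_2$. Lemma 4 and $\varepsilon\le1$ give
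$$t_j^2\varepsilon(t_j)\lesssim F_0(t_j)+F_1(t_j).$$
If $\gamma=\beta$, then $F_1\le F_0$ and $F_1$ can be dropped.

Each of $F_0$ and $F_1$ is a multiple of a power of $t$ on each of at most three intervals. For noncritical parameters, the relevant exponents are nonzero. The dyadic sums then split into geometric series, and they are $\lesssim R$ by (10).

For critical parameters, the scales $t_j\le N^{-1/2}$ contribute $\lesssim1/N\le R$. The other $\lesssim\log(eN)$ scales contribute $\lesssim R$ each. Lemma 15 completes the proof. ∎

**Proof of the upper bound in Theorem 11** Put $D=\alpha+2\gamma+d+b\gamma$. Cross-multiplication shows that
$$\frac{\alpha+2\gamma}D\le\frac\beta{d+2\beta}\quad\Longleftrightarrow\quad\frac{\alpha+2\gamma}d+\frac{\alpha+\gamma}\beta\le1,\tag{11}$$
and that the two equality cases coincide.

If these inequalities fail, decrease $\alpha$ and $\gamma$ proportionally until equality holds. Inequality (8), and hence Lemma 10, remains valid. The second term of (6) is then at most the first, because $m\ge n$. We may therefore assume the inequalities in (11). In particular, $\alpha+2\gamma<d$ and $\alpha+\gamma<\beta$.

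Fix $b'$ with $b<b'<d/(\alpha+\gamma)$, and $\eta_1>1$ with $\alpha+(1+\eta_1)\gamma\le d$. Put $h=(mn)^{-1/D}$, $t_*=h^\gamma$ and $\delta=h^{\alpha+2\gamma}$. At scale $t$, take
$$K=\Big\lceil\max\big\{m,\ h^{-d}\min(1,t/t_*)^{b'}\big\}\Big\rceil.\tag{12}$$
Since $h^{-d}t_*^{-b}/(mn)=\delta$, the first term in (5) is
$$\lesssim t^{-b}/n+\delta\min\{(t_*/t)^b,(t/t_*)^{b'-b}\}.$$
For $t\ge t_*$, take $\eta=\eta_1$. The second term in (5) is then at most $\delta(t_*/t)^{\eta_1-1}$. For $t<t_*$, take $\eta=0$. That term is then at most $\delta(t/t_*)^{1-b'(\alpha+\gamma)/d}$.

All the multiples of $\delta$ decay geometrically away from $t_*$. Together with $\varepsilon\le1$, this gives
$$\sum_jt_j^2\varepsilon(t_j)\lesssim\sum_j\min\{t_j^2,t_j^{-b}/n\}+\delta\lesssim n^{-2/(2+b)}+\delta.$$
Apply Lemma 15. ∎

## Appendix D. Minimax Lower Bounds

### D.1 A Common Construction

Let $t,h\in(0,1]$ satisfy $h^\beta\le t\le h^\gamma$, and let $q\in(0,1)$. Fix a smooth function $\psi$ with values in $[0,1]$, compactly supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. For a cube $A$, let $\psi_A$ be its rescaling to $A$. Let $A^\circ$ be the concentric cube with half the side length, and let $\mu_A$ be the probability measure with density proportional to $\psi_{A^\circ}$. Write $\mu_0=\mu_{[1/2,1]^d}$.

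Divide $[0,1/2]^d$ into $H=\lceil t^{-1/\beta}\rceil^d$ congruent cubes $A$. Divide each $A^\circ$ into $(2\lceil t^{1/\beta}/h\rceil)^d$ congruent cubes, and group these into pairs $I_{A,l,+},I_{A,l,-}$. The small cubes have side $\asymp h$. The total number of pairs is $K\asymp h^{-d}$, and $H\asymp t^{-b}$.

For signs $\theta_A,\omega_{A,l}\in\{\pm1\}$ and a small constant $a>0$, define
$$Q_\omega=(1-q)\mu_0+\frac qK\sum_{A,l}\mu_{I_{A,l,\omega_{A,l}}},\qquad g_\theta=at\sum_A\theta_A\psi_A,$$
$$f_{\theta,\omega}=at\sum_{A,l}\theta_A\omega_{A,l}\big(\psi_{I_{A,l,+}}-\psi_{I_{A,l,-}}\big).$$
The bumps in each sum have disjoint supports. Hence $\|g_\theta\|_{\mathcal H^\beta}\lesssim a$ and $\|f_{\theta,\omega}\|_{\mathcal H^\gamma}\lesssim ath^{-\gamma}\le a$. Both functions equal $at\theta_A$ on the support of $Q_\omega$ inside $A$, and both vanish on the support of $\mu_0$. Thus Assumption 3 holds for small $a$.

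**Lemma 17** *Let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and let $P$ be a fixed distribution that gives each pair mass at most $\pi/K$. Suppose that*
$$n\pi t^2\min\{t^b,\ h^d(1+mqt^b)\}\lesssim1.\tag{13}$$
*If $a$ is a sufficiently small constant, every estimator has risk $\gtrsim qt^2$ for some $(Q_\omega,f_{\theta,\omega})$.*

**Proof** Draw all signs independently and uniformly, and draw a test point $Z_0\sim Q_\omega$. The Bayes risk of an estimator $\widetilde f$ is $\mathbb E(\widetilde f(Z_0)-f_{\theta,\omega}(Z_0))^2$.

Call a pair *visited* if it contains one of $Z_0,\dots,Z_m$. Condition on these points and on all source covariates. The signs $\omega_{A,l}$ of visited pairs are then determined. All other signs, including every $\theta_A$, remain independent and uniform.

Suppose that $Z_0\in A$, so that $f_{\theta,\omega}(Z_0)=at\theta_A$. Let $n_A$ be the number of labeled points in the visited pairs of $A$. Flip $\theta_A$ together with the signs of all unvisited pairs of $A$. This preserves the conditional law of the signs. It changes $f_{\theta,\omega}$ only on the visited pairs of $A$, and there by at most $2at$.

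By Pinsker's inequality and convexity of total variation, the conditional laws of the labels given $\theta_A=1$ and $\theta_A=-1$ are within total variation distance $at\sqrt{n_A}/\sigma$. Since $\frac12[(y-at)^2+(y+at)^2]\ge a^2t^2$ for every $y$, the conditional risk is at least
$$a^2t^2\big(1-at\sqrt{n_A}/\sigma\big).$$

The cube $A$ contains $K/H$ pairs, and each target point falls in $A$ with probability $q/H$. The source covariates are independent of the target points, so
$$\mathbb E[n_A\mid Z_0\in A]\le\frac{n\pi}K\min\Big\{\frac KH,\ 1+\frac{mq}H\Big\}\lesssim t^{-2}$$
by (13). By Jensen's inequality, for small $a$ the risk given $Z_0\in A$ is at least $a^2t^2/2$. These events have total probability $q$. ∎

### D.2 Proofs of the Lower Bounds

**Proof of Theorem 5(ii)** Let $\kappa=1/2$ if $p=1$, and $\kappa=1-2^{-1/(p-1)}$ otherwise. Fix $t\in(0,1]$ and put
$$h=t^{1/\gamma},\qquad q=\kappa\min\{1,\,e_0\vee(e_1\wedge e_2)\},\qquad s=\Gamma(\kappa/q)^{p-1},\qquad\pi=2q/s.$$
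Then $s\ge2$ and $\pi\le q$. Take
$$P=(1-\pi)\mu_0+\frac\pi{2K}\sum_{A,l}\big(\mu_{I_{A,l,+}}+\mu_{I_{A,l,-}}\big).$$
The density ratio takes only the values $0$, $s$ and $(1-q)/(1-\pi)\le1$. For $p=1$, it is therefore at most $\Gamma$. For $p>1$,
$$\int\varrho^{p'}dP\le qs^{1/(p-1)}+1=\kappa\Gamma^{1/(p-1)}+1\le\Gamma^{1/(p-1)},$$
because $\Gamma\ge2$. Thus Assumptions 2 and 4 hold.

Since $n\pi\asymp Nq^p$, the left side of (13) has order
$$\min\big\{(q/e_0)^p,\ (q/e_1)^p+(q/e_2)^{p+1}\big\}\le2.$$
Lemma 17 gives risk $\gtrsim qt^2=\kappa\max\{F_0(t),F_1(t)\}$. Take the supremum over $t$ and use (10). ∎

**Proof of the lower bound in Theorem 11** Let $P$ be uniform. For $Q=P$, the minimax risk over a $\beta$-Hölder ball of any fixed radius is $\gtrsim n^{-2\beta/(d+2\beta)}$ (Stone, 1982). A sufficiently small ball satisfies Assumption 3, and this gives the first term of (6).

If the inequalities in (11) fail, the first term dominates and the proof is complete. Otherwise, take
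$$h=(mn)^{-1/D},\qquad t=h^\gamma,\qquad q=h^\alpha/2,\qquad\pi=1.$$
The density of $Q_\omega$ consists of one fixed bump and disjoint bumps of height $\asymp h^\alpha$ and width $\asymp h$. Its $\mathcal H^\alpha$ norm is at most a constant $\Lambda_0(d,\alpha)\ge1$, so Assumption 5 holds.

The left side of (13) is at most $nh^{d+2\gamma}+mnh^D$, and the second summand equals one. By (11), $\alpha+b\gamma\le d$, so $D\le2(d+2\gamma)$. Hence
$$nh^{d+2\gamma}\le\sqrt{mn}\,h^{D/2}=1.$$
Lemma 17 gives risk $\gtrsim qt^2\asymp h^{\alpha+2\gamma}$, which is the second term of (6). ∎

## References

P. Amortila, T. Cao, and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. In *Conference on Learning Theory*, 2024. arXiv:2401.12216.

S. Ben-David and R. Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. In *Algorithmic Learning Theory*, 2012.

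C. Cortes, Y. Mansour, and M. Mohri. Learning bounds for importance weighting. In *Advances in Neural Information Processing Systems*, 2010.

C. Duan, Y. Jiao, L. Kang, X. Lu, and J. Z. Yang. On convergence rates of deep nonparametric regression under covariate shift. Manuscript.

X. Feng, X. He, Y. Jiao, L. Kang, and C. Wang. Deep nonparametric quantile regression under covariate shift. *Journal of Machine Learning Research*, 25(385):1–50, 2024.

Z. Gao and Y. Han. Minimax optimal nonparametric estimation of heterogeneous treatment effects. In *Advances in Neural Information Processing Systems*, 2020. arXiv:2002.06471.

K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *The Annals of Statistics*, 11(1):286–295, 1983.

W. Kengne and E. Mossa Ockegna. Adaptive deep nonparametric regression from dependent data under covariate shift. arXiv:2607.20309, 2026.

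E. H. Kennedy, S. Balakrishnan, J. M. Robins, and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *The Annals of Statistics*, 52(2):793–816, 2024.

A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in functional spaces. *American Mathematical Society Translations, Series 2*, 17:277–364, 1961.

C. Ma, R. Pathak, and M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *The Annals of Statistics*, 51(2):738–761, 2023.

R. Pathak, C. Ma, and M. J. Wainwright. A new similarity measure for covariate shift with applications to nonparametric regression. In *International Conference on Machine Learning*, 2022.

J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *The Annals of Statistics*, 48(4):1875–1897, 2020.

H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 90(2):227–244, 2000.

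C. J. Stone. Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics*, 10(4):1040–1053, 1982.

C. Xu, H. Xu, S. Kumar, and D. Wang. Optimal neural estimation for high-dimensional nonparametric regression under multisource covariate shift. arXiv:2610.40331, 2026.

S. Xu, Z. Yu, and J. Huang. Estimating unbounded density ratios: Applications in error control under covariate shift. arXiv:2504.01031, 2025.

K. Yamamoto and M. J. Wainwright. TILT: Target-induced loss tilting under covariate shift. arXiv:2605.14280, 2026.

P. Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897, 2026.
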